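# A Function Space View of Width: The Approximation Spaces of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ongie, Willett, Soudry and Srebro used the Radon transform to determine how much *norm* a two-layer ReLU network needs to represent a function on $\mathbb R^d$. We determine how many *units* it needs to approximate one. For every $d\ge2$ and $0<\alpha<2$, a function supported inside a bounded domain has $L^2$ error $O(n^{-\alpha})$ with $n$ units if and only if the wavelet transform of its Radon transform lies in weak $L^\tau$, where $1/\tau=\alpha+1/2$. The weights are unrestricted, no logarithms are lost, and the bound $2$ cannot be raised. A local version needs no support assumption. This extends Petrushev's univariate theorem on free-knot splines to all dimensions. The main step is a sharp Bernstein inequality for two-layer networks. As an application, every nonzero compactly supported continuous piecewise linear function in dimension $d\ge3$ has error of exact order $n^{-(d+2)/(2d-2)}$.

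## 1 Introduction

The complexity of a neural network is usually measured by the size of its weights or by its number of units. For either measure, one would like to read the cost of a function from the function itself, without searching over networks.

For the weights of a two-layer ReLU network this is possible. Savarese et al. (2019) treated one variable. Ongie et al. (2019) showed that in $d$ variables the cost is essentially $\|\partial_b^{d+1}\mathcal Rf\|_{L^1}$, where $\mathcal R$ is the Radon transform and $b$ is its offset variable.

The question for the number of units is older. Many conditions are known to be *sufficient* for a given error rate, starting with Barron (1993). A necessary and sufficient condition was known for $d=1$, where networks are free-knot linear splines and the answer is a Besov space (Petrushev, 1988). For $d\ge2$, describing these approximation classes has been an open problem; see DeVore, Hanin and Petrova (2021). The difficulty is that units are not localized, and units with huge weights can cancel almost exactly on the domain.

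We solve this problem in $L^2$, away from the boundary of the domain. Write $E_n(f)$ for the best error with $n$ units. One case of our result is

$$
\sum_{n\ge1}\frac{(n^\alpha E_n(f))^\tau}{n}<\infty
\quad\Longleftrightarrow\quad
\int_{\mathbb S^{d-1}}\|\mathcal Rf(w,\cdot)\|^\tau_{B^{d/\tau-1/2}_{\tau,\tau}(\mathbb R)}\,dw<\infty, \tag{1}
$$

where $0<\alpha<2$ and $1/\tau=\alpha+1/2$. Thus the Radon transform governs both norm and width. Norm asks for $d+1$ derivatives in $L^1$, and width asks for $d/\tau-1/2$ derivatives in $L^\tau$. The characterization has the following consequences.

- A thresholding construction attains the optimal rate for each individual function (Section 4).
- Approximability at a given rate is a local property, and it survives multiplication by smooth functions (Section 4.1).
- Matching upper and lower bounds for a specific function reduce to estimating an integral transform. We carry this out for radial bumps and piecewise linear functions (Sections 5.2 and 5.3).
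- The pyramid function of Ongie et al. gives a depth separation with an exact width exponent (Section 5.4).

### 1.1 Related Work

The closest work is the ridgelet theory of Candès (1998, 1999). The transform in Section 3, the spaces on the right of (1), ridgelet frames and approximation by thresholding are all due to him. Candès (2002) argued that ridgelet thresholding rivals the best network approximation. As we recall that comparison, it restricts the growth of the network coefficients and loses an arbitrarily small amount in the exponent. Our contribution is the exact converse with arbitrary weights, and the resulting equality of spaces.

Upper bounds for Sobolev classes are due to Petrushev (1998) and Mao, Siegel and Xu (2024). For bounded-norm classes see Makovoz (1996), Bach (2017) and Siegel and Xu (2024). Optimality in these works refers to the worst function in a class. Gribonval et al. (2022) studied approximation spaces of networks and proved embeddings to and from Besov spaces. Lower bounds with arbitrary weights are known for specially constructed targets (Eldan and Shamir, 2016; Safran, 2026). The norm-based theory has been extended to deep networks by Ongie and Parhi (2026) and Nakhleh and Nowak (2026).

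Deducing a characterization from Jackson and Bernstein inequalities is classical (DeVore and Lorentz, 1993). Our direct estimate combines ridgelets with stratified sampling in the style of Makovoz. The counting in Appendix E uses the farthest-point ordering of Gonzalez (1985).

## 2 Finite Width ReLU Networks

Fix $d\ge2$ and a bounded open set $\Omega\subset\mathbb R^d$. Let $\Sigma_0=\{0\}$. For $n\ge1$, let $\Sigma_n$ consist of the functions

$$
g(x)=\sum_{i=1}^n a_i[w_i\cdot x-b_i]_+ + v\cdot x+c
$$

with arbitrary real parameters. On $\Omega$, the affine part can be replaced by two more units. Put

$$
E_n(f)=E_n(f;\Omega)=\inf_{g\in\Sigma_n}\|f-g\|_{L^2(\Omega)}.
$$

For $\alpha>0$ and $0<q\le\infty$, the *approximation space* $A^\alpha_q(\Omega)$ has quasi-norm

$$
\|f\|_{A^\alpha_q(\Omega)}=\big\|\big((n+1)^{\alpha-1/q}E_n(f)\big)_{n\ge0}\big\|_{\ell^q}.
$$

In particular, $f\in A^\alpha_\infty(\Omega)$ means that $E_n(f)=O(n^{-\alpha})$.

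We write $B_r$ for the open ball of radius $r$ about the origin, $\mathcal S$ for the Schwartz class, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or on the network. An estimate containing an unspecified exponent $N$ holds for every $N$, with a constant depending on $N$.

## 3 The Radon transform and its wavelet transform

The Radon transform is $\mathcal Rf(w,b)=\int_{w\cdot x=b}f$, for $(w,b)\in\mathbb S^{d-1}\times\mathbb R$. Its Fourier transform in $b$ is $\omega\mapsto\hat f(\omega w)$. Hence $\|f\|_2$ is a constant multiple of $\||\partial_b|^{(d-1)/2}\mathcal Rf\|_2$. A function or measure is *even* if it is invariant under $(w,b)\mapsto(-w,-b)$. We use the classical range and support theorems.

**Lemma 1** (Helgason, 1999, Chapter I, Theorems 2.4 and 2.6). *Let $V$ be smooth and even on $\mathbb S^{d-1}\times\mathbb R$, and zero for $|b|\ge\rho$. Suppose that for every $m\ge0$, the moment $\int V(w,b)b^m\,db$ agrees on the sphere with a homogeneous polynomial of degree $m$. Then $V=\mathcal Ru$ for a smooth $u$ that vanishes outside $B_\rho$.*

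Fix a real even $\psi\in\mathcal S(\mathbb R)$, with $\hat\psi$ supported in $\frac12\le|\omega|\le2$, such that

$$
\sum_{j\in\mathbb Z}|\hat\psi(2^{-j}\omega)|^2\,|2^{-j}\omega|^{1-d}=(2\pi)^{1-d}\qquad(\omega\ne0). \tag{2}
$$

For compactly supported $f\in L^2$, the *ridgelet transform* is

$$
Wf(a,w,b)=a^{-1/2}\!\int f(x)\,\psi\Big(\frac{w\cdot x-b}{a}\Big)dx
=a^{-1/2}\!\int\mathcal Rf(w,t)\,\psi\Big(\frac{t-b}{a}\Big)dt.
$$

We equip $(0,1]\times\mathbb S^{d-1}\times\mathbb R$ with the measure $d\Lambda=a^{-d-1}da\,dw\,db$. With $\psi_a=a^{-1}\psi(\cdot/a)$ and $s=d/\tau-1/2$,

$$
\|Wf\|_{L^\tau(\Lambda)}^\tau=\int_{\mathbb S^{d-1}}\int_0^1a^{-s\tau}\,\|\psi_a*\mathcal Rf(w,\cdot)\|_\tau^\tau\,\frac{da}a\,dw.
$$

This is the Littlewood–Paley form of the Besov condition in (1).

Plancherel's theorem gives

$$
\|Wf\|_{L^2(\Lambda)}\lesssim\|f\|_2. \tag{3}
$$

If $f$ vanishes outside $B_R$, the decay of $\psi$ gives

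$$
|Wf(a,w,b)|\lesssim a^{-1/2}\big(1+[|b|-R]_+/a\big)^{-N}\|f\|_2. \tag{4}
$$

So the region $|b|\ge R+1$ contributes $O(\|f\|_2)$ to every $L^p(\Lambda)$ quasi-norm. The same holds for any fixed compact range of scales $a>0$. We may therefore translate, rotate and rescale the domain freely.

## 4 Width in function space

Let $L^{\tau,q}$ denote the Lorentz space. Thus $L^{\tau,\tau}=L^\tau$, and $L^{\tau,\infty}$ is weak $L^\tau$.

**Theorem 1.** *Let $0<\alpha<2$, $0<q\le\infty$ and $1/\tau=\alpha+1/2$.*

*(i) Uniformly over $f\in L^2$ supported in a fixed compact subset of $\Omega$,*

$$
\|f\|_{A^\alpha_q(\Omega)}\asymp\|f\|_2+\|Wf\|_{L^{\tau,q}(\Lambda)}.
$$

*In particular, $E_n(f)=O(n^{-\alpha})$ if and only if $\Lambda\{|Wf|>\varepsilon\}=O(\varepsilon^{-\tau})$.*

*(ii) A function $f\in L^2_{\rm loc}(\Omega)$ lies in $A^\alpha_q(\Omega')$ for every open $\Omega'\Subset\Omega$ if and only if $W(\chi f)\in L^{\tau,q}(\Lambda)$ for every $\chi\in C_c^\infty(\Omega)$.*

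The theorem fails for $\alpha>2$. A nonzero smooth bump satisfies the criterion for every $\tau$. However, it is strongly convex on a family of parallel segments of positive measure. On each segment a network has at most $n+1$ linear pieces, so $E_n\gtrsim n^{-2}$.

Theorem 1 follows from estimates at each width. Define

$$
K_n(f)=\inf\big\{\|F_0\|_{L^2(\Lambda)}+n^{-2}\|F_1\|_{L^{2/5}(\Lambda)}:\ Wf=F_0+F_1\big\}.
$$

**Theorem 2.** *Let $\chi\in C_c^\infty(\Omega)$. Uniformly over $n\ge1$ and $f\in L^2(\Omega)$, extended by zero,*

$$
E_n(f)\lesssim K_n(f)+n^{-2}\|f\|_2, \tag{5}
$$

$$
K_n(\chi f)\lesssim n^{-2}\Big(\sum_{k=0}^n(k+1)^{-1/5}E_k(f)^{2/5}\Big)^{5/2}. \tag{6}
$$

Apart from a smooth correction, the network in (5) keeps the large samples of $Wf$ and replaces each corresponding ridgelet by a spline. The inverse estimate (6) rests on the following inequality.

**Theorem 3 (Bernstein inequality).** *Let $0<p<2$ and $\chi\in C_c^\infty(\Omega)$. For all $n\ge1$ and all $g\in\Sigma_n$,*

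$$
\|W(\chi g)\|_{L^p(\Lambda)}\lesssim n^{1/p-1/2}\,\|g\|_{L^2(\Omega)}.
$$

In other words, a network with $n$ units has essentially $O(n)$ ridgelet coefficients, however its units cancel. The proofs are in the appendices. Here is the idea behind Theorem 3.

View the network as a signed measure on hyperplanes. A coefficient at scale $h$ is $h^{3/2}$ times the integral of a bump of radius $h$ against this measure. Suppose the nearby units form one cluster of radius $h/L$, and all other units are at distance at least $Lh$.

Split the bump into its affine Taylor part and a remainder. The affine part can be spread to radius $Lh$, where it has height $L$. The remainder can be cut down to radius $h/L$, where it has height $L^{-2}$. Because $1<3/2<2$, both moves gain a factor $L^{-1/2}$. Large coefficients therefore occur only near the $O(n)$ positions and scales at which clusters split.

The obstacle is that $\|g\|_{L^2(\Omega)}$ controls only a cone of frequencies of the measure, and the modified bumps leave that cone. Appendices B and D use the gaps between units to move test functions back into it.

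### 4.1 Properties of the approximation spaces

**Corollary 1 (Exact rates).** *Let $f\in L^2$ have compact support in $\Omega$. If $\Lambda\{|Wf|>\varepsilon\}\asymp\varepsilon^{-\tau}$ as $\varepsilon\to0$, with $2/5<\tau<2$, then $E_n(f)\asymp n^{1/2-1/\tau}$.*

**Corollary 2 (Locality).** *Let $0<\alpha<2$. Suppose every point of $\Omega$ has a neighborhood $U$ with $f\in A^\alpha_q(U)$. Then $\varphi f\in A^\alpha_q(\Omega')$ for every $\varphi\in C^\infty(\Omega)$ and every open $\Omega'\Subset\Omega$.*

Corollary 2 is not evident from the definition, since two-layer networks cannot be glued together or multiplied by cutoffs.

## 5 Consequences, Applications and Discussion

### 5.1 Sobolev spaces

Let $f\in H^r(\mathbb R^d)$ have compact support, with $0<r<2d$. By Plancherel's theorem, the $L^2(\Lambda)$ norm of $Wf$ on $\{a\le2^{-j}\}$ is $O(2^{-jr})$. The region where $a\asymp2^{-j}$ and $|b|\lesssim1$ has measure $O(2^{jd})$.

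Split $Wf$ at $a=n^{-1/d}$, and apply Hölder's inequality on each coarser dyadic scale. Then (4) and (5) give $E_n(f)=O(n^{-r/d})$. The Sobolev results cited in Section 1.1 give this rate for $r\le(d+3)/2$.

### 5.2 Radial bump functions

Let $f(x)=[1-|x|^2]_+^\beta$ with $\beta\ge0$, where $\beta=0$ means the indicator of the ball. Let $\overline{B_1}\subset\Omega$. Then $\mathcal Rf(w,t)=c[1-t^2]_+^s$ with $s=\beta+(d-1)/2$.

By the asymptotics of Bessel functions, the Fourier transform of this profile is a sum of $e^{\pm i\omega}$ times classical symbols of order $-s-1$ with nonzero leading terms. Therefore

$$
|Wf(a,w,b)|\lesssim a^{s+1/2}\big(1+\big||b|-1\big|/a\big)^{-N}.
$$

For small $a$ we also have $|Wf|\gtrsim a^{s+1/2}$ on an interval of offsets of length $\asymp a$. So $\Lambda\{|Wf|>\varepsilon\}\asymp\varepsilon^{-(d-1)/(s+1/2)}$, and Corollary 1 gives

$$
E_n(f)\asymp n^{-\frac{2\beta+1}{2d-2}}\qquad\text{whenever }\ \frac{2\beta+1}{2d-2}<2.
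$$

### 5.3 Piecewise linear functions

**Proposition 1.** *Let $d\ge3$. Let $f\ne0$ be continuous and piecewise linear, with finitely many pieces and compact support in $\Omega$. Then $E_n(f)\asymp n^{-(d+2)/(2d-2)}$.*

*Proof.* The distribution $\Delta f$ is a finite combination of surface measures on $(d-1)$-simplices. Choose $\theta\in\mathcal S(\mathbb R)$ with $\theta^{(d+1)}=\psi$. Then

$$
Wf=a^{3/2}\big\langle\Delta f,\ \theta^{(d-1)}((w\cdot x-b)/a)\big\rangle.
$$

By the Hermite–Genocchi formula, the integral over a simplex with vertices $x_1,\dots,x_d$ is a constant times the divided difference of $\theta$ at the points $(w\cdot x_i-b)/a$. Expanding these divided differences gives, for almost every $w$,

$$
Wf(a,w,b)=a^{d+1/2}\sum_{\text{vertices }x}\gamma_x(w)\,\theta\Big(\frac{w\cdot x-b}a\Big).
$$

Each $\gamma_x$ is a combination of reciprocals of products of $d-1$ independent linear forms. Hence $\gamma_x\in L^\tau(\mathbb S^{d-1})$ for $\tau=(2d-2)/(2d+1)<1$. Substitute $t=(w\cdot x-b)/a$ and integrate in $a$. This shows that the term indexed by $x$ exceeds $\varepsilon$ in modulus on a set of measure at most

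$$
\varepsilon^{-\tau}\,\|\gamma_x\|_\tau^\tau\,\|\theta\|_\tau^\tau/(d-1).
$$

Some $\gamma_x$ is not identically zero, since otherwise the entire function $\hat f$ would vanish outside a ball. Choose a closed cap of directions on which this $\gamma_x$ has no zero, all the coefficients are bounded, and distinct vertices have distinct projections. On this cap, for small $a$, we have $|Wf|\gtrsim a^{d+1/2}$ on an interval of offsets of length $\asymp a$.

Thus $\Lambda\{|Wf|>\varepsilon\}\asymp\varepsilon^{-\tau}$. Since $\tau>2/5$ for $d\ge3$, Corollary 1 applies. ∎

### 5.4 Depth Separation

The pyramid $[1-\|x\|_1]_+$ is a three-layer network with $2d+1$ units. Ongie et al. showed that its two-layer norm is infinite. For $d\ge3$, Proposition 1 shows that the two-layer width needed for error $\varepsilon$ on a neighborhood of its support is of exact order $\varepsilon^{-(2d-2)/(d+2)}$.

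For odd $d$, they also showed that the radial bump with $\beta=(d+1)/2$ has finite norm. By Section 5.2, this bump needs the same order of width as the pyramid.

### 5.5 Limitations

The constants depend on $d$, and the error is measured in $L^2$. Theorem 1 describes approximation in the interior of $\Omega$. We do not prove that every element of $A^\alpha_q(\Omega)$ extends across $\partial\Omega$ with the same rate, which would give a characterization up to the boundary.

## Appendices

### A The direct estimate

We may assume $\Omega\subset B_1$. Choose nonnegative smooth functions $\pi_1,\dots,\pi_d$ on $\mathbb R^d\setminus\{0\}$ that are even, are homogeneous of degree zero, and sum to one, with $\pi_i$ supported in $\{|\xi|_\infty\le2|\xi_i|\}$.

Let $\lambda=(i,j,k,l)$, where $j\ge1$, $l\in\mathbb Z$, and $k\in\mathbb Z^d$ satisfies $k_i=2^j$ and $|k|_\infty\le2^{j+1}$. For a shift $\beta\in[0,1]$, put

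$$
\psi_\lambda(x)=2^{j/2}\psi(k\cdot x-l-\beta).
$$

**Lemma 2.** *We have $\|\sum c_\lambda\psi_\lambda\|_{L^2(B_1)}\lesssim\|c\|_2$. Every $f\in L^2(B_1)$ satisfies*

$$
f=\sum_\lambda\pi_i(k)\langle f,\psi_\lambda\rangle\psi_\lambda+Sf\quad\text{on }B_1,
\qquad E_n(Sf;B_1)\lesssim n^{-2}\|f\|_2.
$$

*Proof.* Consider $i=d$, and write $k=(k',2^j)$. A product of two translates of $\psi$ has spectrum in $[-4,4]\subset(-2\pi,2\pi)$. So Poisson summation gives

$$
\sum_l\psi_\lambda(x)\psi_\lambda(x')=\frac{2^j}{2\pi}\int|\hat\psi(s)|^2e^{isk\cdot(x-x')}ds. \tag{7}
$$

Hence $\sum_l|\langle f,\psi_\lambda\rangle|^2=\frac{2^j}{2\pi}\int|\hat\psi(s)|^2|\hat f(sk)|^2ds$. Sum over all $k'\in\mathbb Z^{d-1}$, using Parseval's identity for Fourier series of period $2\pi/|s|>2$. Then sum over $j$ using (2). The total is at most $\|f\|_2^2$, and the first claim follows by duality.

Next multiply (7) by $\pi_d(k)$, and write $x-x'=(y,t)$ with $|y|\le2$. Let $H(y)=\int\pi_d(v,1)e^{iv\cdot y}dv$, a Schwartz function. Poisson summation gives

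$$
\sum_{k'}\pi_d(k)e^{isk'\cdot y}=2^{j(d-1)}\sum_{r\in\mathbb Z^{d-1}}H\big(2^j(sy+2\pi r)\big).
$$

For $r\ne0$ we have $|sy+2\pi r|\ge2|r|$. These terms contribute a kernel that is $O(2^{-jN})$ together with its derivatives. The term $r=0$ contributes the Fourier multiplier

$$
(2\pi)^{d-1}\,\pi_d(\xi)\,|\hat\psi(2^{-j}\xi_d)|^2\,|2^{-j}\xi_d|^{1-d}.
$$

By (2), these multipliers, summed over $i$ and $j$, equal one outside a bounded set. Therefore $\|Sf\|_{C^N(\overline{B_1})}\lesssim\|f\|_2$.

Extend $Sf$ to a smooth periodic function. Approximate its Fourier mode of frequency $k\neq0$ by a ridge spline with $\lfloor cn|k|^{-d-1}\rfloor$ knots, or by zero if this number is zero. The error is $O(|k|^{2d+4}n^{-2})$ times the coefficient. Summing over $k$ proves the last claim. ∎

**Lemma 3.** *For each integer $m\ge1$ there is a random continuous linear spline $s_m$, with $O(m)$ knots in expectation, such that $\mathbb Es_m=\psi$ and $\mathbb E\|s_m-\psi\|_{L^2(\mathbb R)}^2\lesssim m^{-4}$.*

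*Proof.* Write $\psi=\sum_{r\in\mathbb Z}\theta_r$, with $\theta_r$ supported in $[r-1,r+1]$ and $\|\theta_r\|_{C^2}\lesssim(1+|r|)^{-5}$. Put $m_r=m(1+|r|)^{-2}$, and divide $[r-1,r+1]$ into $\lceil m_r\rceil$ equal intervals.

On each interval $I$, the function $\theta_r$ is its linear interpolant plus $\int_IG_I(\cdot,t)\theta_r''(t)\,dt$. Here the Green's function $G_I(\cdot,t)$ is a tent on $I$ of modulus at most $|I|/4$. Replace the integral by $|I|\,G_I(\cdot,t)\theta_r''(t)$, with $t$ uniform in $I$. If $m_r<1$, keep the resulting spline with probability $m_r$ and divide it by $m_r$.

This estimate of $\theta_r$ is unbiased and has $O(m_r)$ knots in expectation. Its variance is at most a constant times $(1+|r|)^{-10}m_r^{-4}=(1+|r|)^{-2}m^{-4}$. Sum independent estimates over $r$. ∎

**Proof of (5).** Let $p=2/5$ and $Wf=F_0+F_1$. Choose a rotation $O$, a dilation $\rho\in[1,2]$ and the shift $\beta$ independently and uniformly. Apply Lemma 2 to $f(\rho O\,\cdot)$. Up to bounded factors, its coefficients are the values of $Wf$ at

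$$
a=\rho/|k|,\qquad w=Ok/|k|,\qquad b=a(l+\beta).
$$

There are $O(2^{j(d-1)})$ vectors $k$ at level $j$. So the expected counting measure of these points is at most $C\Lambda$. By Markov's inequality, for some choice of $(O,\rho,\beta)$ the coefficients split as $c^0+c^1$, with $\|c^0\|_2\lesssim\|F_0\|_2$ and $\|c^1\|_p\lesssim\|F_1\|_p$.

Put $\varepsilon=n^{-1/p}\|c^1\|_p$. Discard $c^0$ and all entries with $|c^1_\lambda|\le\varepsilon$. By Lemma 2 this costs $O(\|c^0\|_2+\varepsilon\sqrt n)$.

In each remaining term, replace $\psi$ by an independent copy of $s_{m_\lambda}$, where $m_\lambda=\lceil(|c^1_\lambda|/\varepsilon)^p\rceil$. The expected width is $O(n)$. The errors are independent and centered, and $2-4p=p$. So the expected squared error on $B_1$ is at most a constant times

$$
\sum|c^1_\lambda|^2m_\lambda^{-4}\le\varepsilon^2\sum(|c^1_\lambda|/\varepsilon)^p\le\varepsilon^2n.
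$$

Some realization meets both bounds up to constants. Since $\varepsilon\sqrt n=n^{-2}\|c^1\|_p$, we obtain $E_{Cn}(f)\lesssim K_n(f)+n^{-2}\|f\|_2$. Changing $n$ by a constant factor changes the right side by at most a constant factor, which gives (5). ∎

### B Cancellation is at most polynomial

Individual weights cannot be bounded by the $L^2$ norm of a network, because two nearly equal units may cancel. Smooth averages of the weights can be bounded. Put $A=d+3$ and $N_0=2d+7$.

**Lemma 4.** *Fix $R>0$. Let $g\in\Sigma_n$ with $\|g\|_{L^2(B_{2R})}\le1$. Then, on $B_R$,*

$$
g(x)=g_0(x)+\int|w\cdot x-b|\,d\mu(w,b),
$$

*where $g_0$ is affine with coefficients $O(n^A)$. The measure $\mu$ is even, is carried by at most $n$ hyperplanes with $|b|<2R$, and satisfies*

$$
\Big|\int\varphi\,d\mu\Big|\lesssim n^A\|\varphi\|_{C^{N_0}(\mathbb S^{d-1}\times[-2R,2R])}. \tag{8}
$$

*Proof.* Take $R=1$. Write $g$ as an affine function plus $\sum a_i|w_i\cdot x-b_i|$ with $|w_i|=1$. Some interval $(\rho-\delta_0,\rho)\subset(1,2)$, with $\delta_0=1/(n+1)$, contains no $|b_i|$. The units with $|b_i|\ge\rho$ are affine on $B_\rho$, and we absorb them into $g_0$. The remaining units define $\mu$. The representation then holds on $B_\rho$.

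*A cutoff with vanishing moments.* Fix $k\ge1$. Put $\delta=1/(32nk^2)$ and $I=[-\rho+\delta_0/2,\ \rho-\delta_0/2]$. Let $X$ be the set of points of $I$ at distance at least $\delta$ from all remaining offsets $\pm b_i$.

Every point of $I$ is within $4n\delta$ of $X$. For a polynomial $q$ of degree at most $2k$, Markov's polynomial inequality gives $\sup_I|q'|\le4k^2\sup_I|q|$. Hence $\sup_I|q|\le2\sup_X|q|$. By the Hahn–Banach theorem, there is a symmetric signed measure $\sigma$ on $X$, of total variation at most $8$, with $\int q\,d\sigma=\int_Iq$ for all such $q$.

Let $\eta$ be the convolution of $\mathbf 1_I-\sigma$ with an even mollifier supported in $(-\delta,\delta)$. Then:

- $\eta$ is even and supported in $(-\rho,\rho)$;
- $\eta(\pm b_i)=1$ at the remaining offsets;
- the moments of $\eta$ up to order $2k$ vanish;
- $\|\eta^{(r)}\|_\infty\lesssim(nk^2)^{r+1}$.

*Polynomial test functions.* Let $P(w,b)$ have degree at most $k$, with $|P|\le1$ on $[-2,2]^{d+1}$. Since $\mu$ is even, we may take $P$ even. Put $U=P\eta$ and $V=\frac12\partial_b^2U$.

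The $m$th moment of $V$ in $b$ vanishes for $m\le k$. For $m>k$, it is a polynomial in $w$ of degree at most $k$ and parity $(-1)^m$. Multiplying its terms by powers of $|w|^2$ makes it homogeneous of degree $m$. By Lemma 1, $V=\mathcal Ru$ with $u$ vanishing outside $B_\rho$. Plancherel's theorem and Markov's polynomial inequality give

$$
\|u\|_2\lesssim\max_{r\le d+2}\|\partial_b^rU\|_\infty\lesssim(nk^2)^{d+3}.
$$

The function $u$ annihilates affine functions, and

$$
\int|w\cdot x-b|\,u(x)\,dx=\int|t-b|\,V(w,t)\,dt=U(w,b).
$$

Therefore $|\int P\,d\mu|=|\int U\,d\mu|=|\int gu|\lesssim n^Ak^{2d+6}$.

*Smooth test functions.* Extend $\varphi$ to the cube with comparable $C^{N_0}$ norm. By Jackson's theorem, $\varphi=\sum_rP_r$ with $\deg P_r\le2^r$ and $\|P_r\|_\infty\lesssim2^{-rN_0}\|\varphi\|_{C^{N_0}}$. Summing gives (8).

Finally, test the representation against fixed functions in $C_c^\infty(B_1)$ that are dual to $1,x_1,\dots,x_d$. By (8), the coefficients of $g_0$ are $O(n^A)$. ∎

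### C Passing to the space of hyperplanes

We now begin the proof of Theorem 3. By a partition of unity and rescaling, we may assume that $\chi\in C_c^\infty(B_1)$ and $\|g\|_{L^2(B_{60})}\le1$. Apply Lemma 4 with $R=30$. Fix $\chi_1\in C_c^\infty(B_{30})$ equal to one on $B_{20}$. In any dimension, $\kappa$ denotes a smooth radial cutoff that equals one on $\overline{B_1}$ and is supported in $B_2$.

Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. For $z=(v,b)\in\mathbb R^{d-1}\times\mathbb R$, put

$$
\ell_z(x)=t-v\cdot y-b.
$$

The point $z$ labels the hyperplane $\{\ell_z=0\}$. This covers every hyperplane whose unit normal has $w_d\ne0$, and the distance from $x$ to it is $|w_d|\,|\ell_z(x)|$.

Let $\zeta(z)$ be smooth, equal to one on $B_8$ and supported in $B_9$. Extend it by zero to all other hyperplanes. Let $\nu$ be the image of $\zeta|w_d|\mu$ in the $z$ coordinates. It has at most $n$ atoms, and

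$$
|\langle\nu,\varphi\rangle|\lesssim n^A\|\varphi\|_{C^{N_0}}. \tag{9}
$$

A *profile* is a function $\Psi(y,s)\in\mathcal S$, supported in $|y|\le2$, whose Fourier transform in $s$, written $\tilde\Psi(y,\omega)$, vanishes for $|\omega|<1/4$. Define

$$
u_{z,h}(x)=h^{-1/2}\,\Psi\big(y,\ell_z(x)/h\big),\qquad
\varphi_\Psi(v,b)=\iint|s-v\cdot y-b|\,\Psi(y,s)\,dy\,ds.
$$

Fourier inversion in $s$ and the substitution $\xi=\omega y$ give

$$
\hat\varphi_\Psi(\xi,\omega)=-2(2\pi)^{d-1}|\omega|^{-d-1}\,\tilde\Psi(\xi/\omega,\omega). \tag{10}
$$

So a bounded set of profiles gives a bounded subset of $\mathcal S(\mathbb R^d)$. A change of variables also gives

$$
\int|\ell_{z'}(x)|\,u_{z,h}(x)\,dx=h^{3/2}\varphi_\Psi\big((z'-z)/h\big). \tag{11}
$$

Let $J$ be the least integer with $2^{Jd}\ge n$ and $2^J\ge\sqrt d$.

**Lemma 5.** *For $|z|\le7$ and $h\le2^{-J}$, uniformly over bounded sets of profiles,*

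$$
\langle\chi_1g,u_{z,h}\rangle=h^{3/2}\big\langle\nu,\varphi_\Psi((\cdot-z)/h)\big\rangle+O(h^N).
$$

*Proof.* Since $n\le h^{-d}$, factors $n^A$ can be absorbed into $O(h^N)$.

The map $u\mapsto\int|w\cdot x-b|u(x)\,dx$ is continuous from $\mathcal S$ to $C^r(\mathbb S^{d-1}\times[-60,60])$ for every $r$, because derivatives in $(w,b)$ can be moved onto $u$ by integration by parts. Let $U$ be the image of $u_{z,h}$.

For $|y|\le2$ we have $|v\cdot y+b|<16$. So $(1-\chi_1)u_{z,h}$ is $O(h^N)$ in $\mathcal S$. Also, $u_{z,h}$ annihilates affine functions. Lemma 4 now gives

$$
\langle\chi_1g,u_{z,h}\rangle=\int U\,d\mu+O(h^N).
$$

By (11), $U=O(h^N)$ at hyperplanes with $|z'|\ge8$. By continuity, the same holds where $w_d=0$. Thus $(1-\zeta)U$ is uniformly $O(h^N)$, while its $C^{2N_0}$ norm is at most a fixed power of $1/h$. By interpolation, its $C^{N_0}$ norm is $O(h^N)$. So (8) allows us to replace $U$ by $\zeta U$, and (11) finishes the proof. ∎

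Choose a smooth even $\vartheta$, supported in $\frac12\le|\omega|\le2$, with $\sum_{i\in\mathbb Z}\vartheta(2^{-i}\omega)=1$ for $\omega\neq0$. Define $\Theta$ by $\hat\Theta(\xi,\omega)=\kappa(\xi/\omega)\vartheta(\omega)$. Fix $M>2d+2dA+2N_0$, and put

$$
e_i(z)=2^{-3i/2}\big\langle\nu,\Theta(2^i(\cdot-z))\big\rangle,
$$

$$
\mathcal E(z,j)^2=\sum_{i\ge j}2^{-M(i-j)}\,2^{id}\int\frac{|e_i(z')|^2}{(1+2^j|z'-z|)^M}\,dz'.
$$

This is the local energy of $\nu$ at the frequencies that the domain can see.

**Lemma 6.** *If $X_j\subset\overline{B_6}$ is $2^{-j}$-separated for each $j\ge J$, then*

$$
\sum_{j\ge J}\sum_{z\in X_j}\mathcal E(z,j)^2\lesssim1.
$$

*Proof.* By (10), $\Theta=\varphi_\Psi$ for a profile with $\tilde\Psi$ supported in $\frac12\le|\omega|\le2$. For $F\in L^2$, let $\tilde F$ be its Fourier transform in $t$. Plancherel's theorem in $z$, with frequency $(\omega y,\omega)$, gives

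$$
\int|\langle F,u_{z,h}\rangle|^2dz=c\,h\iint|\tilde F(y,\omega)|^2\,|\tilde\Psi(y,h\omega)|^2\,|\omega|^{1-d}\,dy\,d\omega.
$$

Take $F=\chi_1g$ and $h=2^{-i}$, multiply by $2^{id}$, and sum. With Lemma 5, this yields

$$
\sum_{i\ge J}2^{id}\int_{B_7}|e_i|^2\lesssim1.
$$

Since $\sum_{z\in X_j}(1+2^j|z'-z|)^{-M}\lesssim1$, this bounds the contribution of $z'\in B_7$.

For $z'\notin B_7$ we have $|z'-z|\ge1$. Also, (9) gives $|e_i|\lesssim2^{jdA}2^{iN_0}$. As $\#X_j\lesssim2^{jd}$, the remaining contribution is at most a constant times $\sum_j2^{j(2d+2dA+2N_0-M)}\lesssim1$. ∎

### D Measures on thin sets

The quantity $\mathcal E$ involves only frequencies in a cone. We show that it controls all of $\nu$ when the support of $\nu$ is thin. Write

$$
\|\varphi\|_{(P)}=\max_{|\gamma|\le P}\sup_z\,(1+|z|)^P|\partial^\gamma\varphi(z)|.
$$

Call a set $Z\subset\mathbb R^d$ *$\Gamma$-thin* if, for all $0<\delta\le1\le R$, the set $Z\cap B_R$ can be covered by at most $\Gamma R^{d+1}\delta^{-1/2}$ closed balls of radius $\delta$.

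**Lemma 7.** *There are $P$ and $C$, depending only on $d$ and $\Gamma$, such that every finitely supported signed measure $\nu$ with $\Gamma$-thin support satisfies*

$$
|\langle\nu,\varphi\rangle|\le C\,\mathcal E(0,0)\,\|\varphi\|_{(P)}\qquad(\varphi\in\mathcal S).
$$

*Proof.* Write $\mathcal E=\mathcal E(0,0)$ and $Z=\operatorname{supp}\nu$.

*Step 1: spectrum in the cone.* Suppose $\hat\varphi$ is supported in $\mathcal C=\{|\xi|\le|\omega|,\ |\omega|\ge1\}$. Let $\varphi^{(i)}$ be a smooth frequency cutoff of $\varphi$ to $|\omega|\asymp2^i$, with multiplier equal to one on the support of $\vartheta(2^{-i}\omega)$. Then $\varphi=\sum_{i\ge0}2^{id}\Theta(2^i\cdot)*\varphi^{(i)}$, so

$$
\langle\nu,\varphi\rangle=\sum_{i\ge0}2^{id+3i/2}\int e_i\,\varphi^{(i)}.
$$

By Cauchy–Schwarz, for some $P_1=P_1(d)$,

$$
|\langle\nu,\varphi\rangle|\le\mathcal E\sum_i2^{i(d+3+M)/2}\big\|(1+|z|)^{M/2}\varphi^{(i)}\big\|_2\lesssim\mathcal E\,\|\varphi\|_{(P_1)}. \tag{12}
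$$

*Step 2: a high-frequency function equal to one on the support.* Given $R\ge1$, put $\delta=cR^{-2d-4}$ with $c=c(d,\Gamma)$ small. Then $Z\cap B_{2R}$ is covered by at most $1/(8R\delta)$ balls of radius $\delta$. Consequently the $b$-coordinates of its points, taken modulo $1/R$, miss an open arc of length $2\delta$.

Let $1-\eta_R(b)$ be a smooth $1/R$-periodic bump of mean one, supported in that arc. Then $\eta_R=1$ on $Z\cap B_{2R}$, and the spectrum of $\eta_R$ lies in $|\omega|\ge2\pi R$. Moreover,

$$
\|\eta_R\|_{C^r}\lesssim R^{s(r)},\qquad s(r)=(2d+4)(r+1).
$$

*Step 3: absorption.* Let $T_k$ be multiplication by $\kappa(2^{-k}\cdot)$ in space, followed by the same multiplication in frequency. Set $T_{-1}=0$ and $\varphi_k=(T_k-T_{k-1})\varphi$. Then $\varphi=\sum_{k\ge0}\varphi_k$, and $\varphi_k$ has spectrum in $B_{2^{k+1}}$. Choose $P$ so large that $\|\varphi\|_{(P)}\le1$ implies

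$$
\|\varphi_k\|_{(P_1)}\lesssim2^{-k(s(P_1)+1)}.
$$

The function $T_k\varphi$ is the convolution of a bounded function supported in $B_{2^{k+1}}$ with a Schwartz kernel at scale $2^{-k}$. So for $R\ge2^{k+2}$ we also have

$$
\|(1-\kappa(\cdot/R))\varphi_k\|_{(P)}\lesssim R^{-N}.
$$

Let $G=\sup\{|\langle\nu,\varphi\rangle|:\|\varphi\|_{(P)}\le1\}$, which is finite. Put $R_k=2^kR_0$ with $R_0\ge4$. On $Z$ we have the identity

$$
\varphi_k=\eta_{R_k}\varphi_k+(1-\eta_{R_k})\big(1-\kappa(\cdot/R_k)\big)\varphi_k.
$$

The first term has spectrum in $\mathcal C$, so (12) applies to it. The second has $\|\cdot\|_{(P)}$ norm $O(R_k^{-1})$, by taking $N=s(P)+1$. Summing over $k$ gives

$$
G\le CR_0^{s(P_1)}\mathcal E+CR_0^{-1}G,
$$

with $C$ independent of $R_0$ and $\nu$. Choose $R_0\ge2C$. ∎

### E Proof of Theorem 3

Return to the measure $\nu$ of Appendix C, with support $Z$. Order its points as $z_1,z_2,\dots$, choosing each to be farthest from its predecessors. Let $r_i$ be that distance, with $r_1=\infty$.

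For each $\delta$, the set $\{z_i:r_i>\delta\}$ is $\delta$-separated, and every point of $Z$ is within $\delta$ of it. Put $Z_j=\{z_i:r_i>2^{-j}\}$ and

$$
D(z,j)=\sum_{l:\ r_l\le4\cdot2^{-j}}\frac{(2^jr_l)^{1/2}}{(1+2^j|z_l-z|)^{d+1}}.
$$

This measures how much the support branches near $z$ at scales of order $2^{-j}$ and below. It has three properties.

**(a)** *If each $X_j$ is $2^{-j}$-separated, then $\sum_j\sum_{z\in X_j}D(z,j)\lesssim n$.* For each $l$, the sum over $z$ is bounded and the sum over $j$ is geometric.

**(b)** *If $D(z,j)\le1$, then for all $\varphi\in\mathcal S$,*

$$
2^{-3j/2}\big|\langle\nu,\varphi(2^j(\cdot-z))\rangle\big|\lesssim\mathcal E(z,j)\,\|\varphi\|_{(P)}. \tag{13}
$$

To see this, put $h=2^{-j}$. Cover $Z\cap(z+B_{Rh})$ by balls of radius $\delta h$ about the points $z_l$ with $r_l>\delta h$ and $|z_l-z|\le2Rh$. By separation, $O(R^d)$ of these points have $r_l>h$. Each of the others contributes at least $\delta^{1/2}(3R)^{-d-1}$ to $D(z,j)$. Hence $2^j(Z-z)$ is $\Gamma$-thin with $\Gamma=\Gamma(d)$. The rescaled measure has energy $2^{3j/2}\mathcal E(z,j)$ at $(0,0)$, so Lemma 7 gives (13).

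**(c)** *Let $c_0=4^{-d-2}$. If $z_i\in Z_j$ and $D(z_i,j)<c_0$, then no point of $Z$ has distance in $(2^{-j},2^{1-j}]$ from $z_i$.* With $h=2^{-j}$, such a point would be within $h/2$ of some $z_k\in Z_{j+1}$. Then $k\ne i$ and $|z_k-z_i|\le5h/2$. For $l=\max(i,k)$ we would have $h/2<r_l\le5h/2$, so the $l$th term alone would exceed $c_0$.

A *cell* is a pair $Q=(k,j)$ with $j\ge J$ and $k\in2^{-j}\mathbb Z^d\cap\overline{B_5}$. Given a bounded set $\mathcal B\subset\mathcal S$, define

$$
G_Q=2^{-3j/2}\sup_{\varphi\in\mathcal B}\big|\langle\nu,\varphi(2^j(\cdot-k))\rangle\big|.
$$

**Lemma 8.** *For each integer $m\ge3$ there is a set $\mathcal Q_m$ of $O(nm^{d+1})$ cells such that $\sum_{Q\notin\mathcal Q_m}G_Q^2\lesssim m^{-N}$.*

*Proof.* Consider pairs $(z_i,j)$ with $j\ge J$ and $z_i\in Z_j$. Call such a pair *good* if

$$
j-m\ge J,\qquad z_i\in Z_{j-m},\qquad D(z_i,j')<c_0\ \text{ whenever }|j'-j|\le m.
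$$

The first two conditions exclude $O(m)$ levels for each point. By (a), the third excludes $O(nm)$ further pairs.

Let $\mathcal Q_m$ consist of the cells $(k,j)$ for which $D(k,j)>1$, or $|k-z_i|\le(m+1)2^{-j}$ for some pair $(z_i,j)$ that is not good. By (a) and the preceding count, there are $O(nm^{d+1})$ such cells. Fix $Q=(k,j)\notin\mathcal Q_m$ and $\varphi\in\mathcal B$.

*Case 1: no point of $Z$ is within $m2^{-j}$ of $k$.* We may replace $\varphi$ by $(1-\kappa(2\,\cdot/m))\varphi$. Then (13) gives $G_Q\lesssim m^{-N}\mathcal E(k,j)$.

*Case 2: some point of $Z$ is within $m2^{-j}$ of $k$.* Then there is a good pair $(z_i,j)$ with $|z_i-k|\le(m+1)2^{-j}$. Since $j\ge m$, we have $|z_i|\le6$.

Put $L=2^m$, and use the coordinate $u=2^j(z-z_i)$. By (c), every point of $Z$ has $|u|\le1/L$ or $|u|>2L$. Let $\varphi_0(u)=\varphi(u+2^j(z_i-k))$, and let $T$ be its affine Taylor polynomial at zero. On $Z$,

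$$
\varphi_0(u)=T(u)\,\kappa(u/L)+(\varphi_0-T)(u)\,\kappa(Lu)+\varphi_0(u)\big(1-\kappa(u/L)\big).
$$

The first two terms equal $L\varphi_1(u/L)$ and $L^{-2}\varphi_2(Lu)$, with $\varphi_1,\varphi_2$ in a fixed bounded subset of $\mathcal S$. In the coordinate $2^j(z-k)$, the third term vanishes on $B_{L/2}$ and has $\|\cdot\|_{(P)}$ norm $O(L^{-1})$.

Apply (13) to the three terms at $(z_i,j-m)$, $(z_i,j+m)$ and $(k,j)$, respectively. Since $L\cdot L^{-3/2}=L^{-2}\cdot L^{3/2}=L^{-1/2}$, we get

$$
G_Q\lesssim2^{-m/2}\big(\mathcal E(z_i,j-m)+\mathcal E(z_i,j+m)+\mathcal E(k,j)\big).
$$

Each good pair serves $O(m^d)$ cells, and $z_i\in Z_{j\pm m}$. Square and sum in both cases. By Lemma 6, the total is $O(m^{-2N}+m^d2^{-m})$. ∎

**Proof of Theorem 3.** Finitely many rotations reduce the estimate to hyperplanes $\{\ell_z=0\}$ with $|v|\le1$. By (4), we may also assume $|b|\le3$, so that $|z|\le4$. Put $h=a\sqrt{1+|v|^2}$. Up to bounded factors, $d\Lambda$ is $h^{-d-1}dh\,dz$, and $W(\chi g)$ is

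$$
h^{-1/2}\int\chi_1g\;\Psi_0\big(y,\ell_z(x)/h\big)\,dx,
\qquad\Psi_0(y,s)=\chi(y,\,v\cdot y+b+hs)\,\psi(s).
$$

The functions $\Psi_0$ form a bounded subset of $\mathcal S$. Their transform $\tilde\Psi_0$ is the convolution of $\hat\psi$ with a Schwartz kernel at scale $h$. So it is $O(h^N)$ on $|\omega|\le3/8$, with all derivatives. Cutting off these frequencies shows that $\Psi_0$ differs by $O(h^N)$ in $\mathcal S$ from a profile in a fixed bounded set.

For $h\le2^{-J}$, assign $(z,h)$ to the cell $Q=(k,j)$ with $2^{-j-1}<h\le2^{-j}$ and $k$ a nearest lattice point to $z$. The points assigned to one cell have measure $O(1)$. Lemma 5 gives, for a fixed bounded $\mathcal B$,

$$
|W(\chi g)|\le G_Q+O(h^N).
$$

The error term has $L^p$ quasi-norm $O(1)$.

Let $F=\min(|W(\chi g)|,G_Q)$ for $h\le2^{-J}$, and $F=|W(\chi g)|$ for $h>2^{-J}$. By (3), $\|F\|_2\lesssim1$. The region $h>2^{-J}$ has measure $O(n)$. Lemma 8 with $m=2^r$, $r\ge2$, therefore gives increasing sets $Y_r$ with

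$$
\Lambda(Y_r)\lesssim n2^{r(d+1)},\qquad\|F\|_{L^2(Y_r^c)}\lesssim2^{-rN}.
$$

In particular, $F=0$ almost everywhere outside their union. Hölder's inequality on $Y_2$ and on each $Y_{r+1}\setminus Y_r$ gives

$$
\int F^p\,d\Lambda\lesssim\sum_{r\ge1}\big(n2^{r(d+1)}\big)^{1-p/2}\,2^{-rNp}\lesssim n^{1-p/2}.\qquad∎
$$

### F Proofs of Theorems 1 and 2 and the corollaries

**Proof of (6).** Let $p=2/5$ and $2^I\le n<2^{I+1}$. Choose $g_i\in\Sigma_{2^i}$ with error arbitrarily close to $E_{2^i}(f)$, and put $g_{-1}=0$. Take

$$
F_0=W(\chi(f-g_I)),\qquad F_1=\sum_{i=0}^IW(\chi(g_i-g_{i-1})).
$$

Note that $g_i-g_{i-1}\in\Sigma_{2^{i+1}}$. By (3), Theorem 3 and the subadditivity of $\|\cdot\|_p^p$,

$$
K_n(\chi f)\lesssim E_{2^I}(f)+n^{-2}\Big(\sum_{i=0}^I2^{2ip}E_{\lfloor2^{i-1}\rfloor}(f)^p\Big)^{1/p}.
$$

Since $E_k$ is nonincreasing and $2p-1=-1/5$, this implies (6). ∎

**Proof of Theorem 1.** The quantity $K_n(f)$ is the $K$-functional of $Wf$ for the couple $(L^2,L^{2/5})$ at $t=n^{-2}$. We use the identity $(L^2,L^{2/5})_{\alpha/2,q}=L^{\tau,q}$ (Bergh and Löfström, 1976, Theorem 5.3.1). The range $t\ge1$ is controlled by (3), so

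$$
\|f\|_2+\big\|(n^{\alpha-1/q}K_n(f))_{n\ge1}\big\|_{\ell^q}\asymp\|f\|_2+\|Wf\|_{L^{\tau,q}}.
$$

Because $\alpha<2$, estimates (5) and (6) and the discrete Hardy inequality give

$$
\|f\|_{A^\alpha_q(\Omega)}\lesssim\|f\|_2+\|Wf\|_{L^{\tau,q}},
\qquad
\|W(\chi f)\|_{L^{\tau,q}}\lesssim\|f\|_{A^\alpha_q(\Omega)}. \tag{14}
$$

For (i), choose $\chi=1$ on the fixed compact set. For the forward implication in (ii), apply the second inequality on some $\Omega'\Subset\Omega$ containing $\operatorname{supp}\chi$. For the converse, apply the first inequality to $\chi f$, with $\chi=1$ on $\Omega'$. ∎

**Proof of Corollary 1.** Let $\alpha=1/\tau-1/2$. The hypothesis and (3) put $Wf$ in weak $L^\tau$, so Theorem 1 gives $E_n(f)\lesssim n^{-\alpha}$.

For large $n$, we have $|Wf|\gtrsim n^{-1/\tau}$ on a set of measure at least $n$. In any splitting $Wf=F_0+F_1$, one of the two terms is $\gtrsim n^{-1/\tau}$ in modulus on half of that set. Hence $K_n(f)\gtrsim n^{-\alpha}$.

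Apply (6) with $\chi=1$ on $\operatorname{supp}f$ and $n=Lm$, and split the sum at $k=m$. The upper bound already proved gives

$$
(Lm)^{-\alpha}\lesssim L^{-2}m^{-\alpha}+E_m(f),
$$

with a constant independent of $L$ and $m$. Since $\alpha<2$, a large fixed $L$ yields $E_m(f)\gtrsim m^{-\alpha}$. ∎

**Proof of Corollary 2.** Given $\chi\in C_c^\infty(\Omega)$, write $\chi\varphi$ as a finite sum of smooth functions, each supported in one of the given neighborhoods. The second inequality in (14), applied on each neighborhood, shows that $W(\chi\varphi f)\in L^{\tau,q}$. Now apply Theorem 1(ii). ∎
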